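# A Short Convergence Proof for Variational Inference with Price's Gradient in Bures–Wasserstein and Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian approximation to a target distribution can be fitted by stochastic proximal gradient descent, either on the Bures–Wasserstein manifold or on the mean and Cholesky factor. Kim, Fu, Ma, Gardner and Campbell (2026) obtained one and the same iteration complexity bound for the two algorithms when both use the Hessian-based gradient estimator of Price. We give a single elementary proof covering both, with the same assumptions, step size and rate. The gradient noise is bounded through a two-term identity and the Cauchy–Schwarz inequality. Each proximal step reduces to a scalar inequality. The proof needs no Poincaré inequality, Riemannian calculus or geodesic convexity.

## 1 Introduction

Gaussian variational inference (VI) replaces a target density $\pi\propto e^{-U}$ on $\mathbb R^d$ by the Gaussian $q_*$ closest to it in exclusive Kullback–Leibler divergence. Two stochastic proximal methods are available for finding $q_*$. Stochastic proximal Bures–Wasserstein gradient descent (SPBWGD; Diao et al., 2023, building on Lambert et al., 2022) works in the space of Gaussian measures. Stochastic proximal gradient descent (SPGD; Domke, 2020; Domke et al., 2023; Kim et al., 2023) works on the mean and Cholesky factor.

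Let $U$ be $\mu$-strongly convex and $L$-smooth, and put $\kappa=L/\mu$. The main result of Kim et al. (2026, §3.2) is that either method, run with the Bonnet–Price estimator, reaches $\mu\,\mathbb E\,\mathrm W_2(q_T,q_*)^2\le\epsilon$ once

$$
T\;\gtrsim\;\frac{d\kappa}{\epsilon}+\frac{\sqrt d\,\kappa^{3/2}\log(\kappa\Delta^2)}{\sqrt\epsilon}+\kappa^2\log\frac{\Delta^2}{\epsilon},\tag{1}
$$

where $\Delta$ measures the initial error. For SPBWGD, this sharpens Theorem 5.8 of Diao et al. (2023). Their proof, the only one we know of, develops a separate convergence theory in each geometry.

In this work, we prove (1) by following a square-root factor of the covariance. At the level of factors the two algorithms take the same gradient step, so it is analyzed once. Table 1 shows what this and two further observations remove. Apart from calculus and linear algebra, we use only Gaussian integration by parts and the Cauchy–Schwarz and Bessel inequalities.

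**Table 1. Overview of the two proofs.**

| Task | Kim et al. (2026) | This work |
|---|---|---|
| Noise in the mean | Variance transfer and the Poincaré inequality | Co-coercivity between a sample and its mean |
| Noise in the covariance | Four error terms, weighted Young inequalities and the Poincaré inequality | Two terms and Cauchy–Schwarz (Lemma 3.4) |
| Gradient step | For each geometry, a variance bound, a Bregman identity, and a coercivity lemma based on an earlier convexity theorem | One mean–variance decomposition for both (Lemma 3.5) |
| Wasserstein proximal step | A fixed-point lemma, and non-expansiveness via generalized geodesics | One scalar inequality (Lemma 3.6) |

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Also, $\log_+x=\log\max\{x,1\}$, and $\xi\sim\mathrm{Normal}(0,I)$ throughout. A *factor* of a positive definite $\Sigma$ is a square matrix $C$ with $CC^\top=\Sigma$.

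### 2.1 Problem Setup

The objective is the free energy $\mathcal F(q)=\mathbb E_qU+\mathbb E_q\log q$. For $q=\mathrm{Normal}(m,\Sigma)$ and any factor $C$ of $\Sigma$,

$$
\mathcal F(q)=\mathbb E\,U(m+C\xi)-\log|\det C|+\text{const}.\tag{2}
$$

Let $q_*=\mathrm{Normal}(m_*,\Sigma_*)$ minimize $\mathcal F$ over non-degenerate Gaussians, and let $C_*$ be the Cholesky factor of $\Sigma_*$.

At the iterate $q_t=\mathrm{Normal}(m_t,\Sigma_t)$, both algorithms draw a fresh $Z_t\sim q_t$. The Bonnet–Price estimator (Bonnet, 1964; Price, 1958) is built from $\nabla U(Z_t)$ and $\nabla^2U(Z_t)$. Given a step size $\gamma_t$ and a factor $C_t$ of $\Sigma_t$, set

$$
m_{t+1}=m_t-\gamma_t\nabla U(Z_t),\qquad B_t=\big(I-\gamma_t\nabla^2U(Z_t)\big)C_t.\tag{3}
$$

The algorithms differ in how they turn $B_t$ into $\Sigma_{t+1}$.

### 2.2 Stochastic Proximal Bures–Wasserstein Gradient Descent

The gradient step of SPBWGD produces the covariance $\Sigma_{t+1/2}=B_tB_t^\top$, whichever factor $C_t$ is used. The proximal, or JKO, step for the entropy (Wibisono, 2018; Diao et al., 2023) is

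$$
\Sigma_{t+1}=\tfrac12\Big(\Sigma_{t+1/2}+2\gamma_tI+\big[\Sigma_{t+1/2}(\Sigma_{t+1/2}+4\gamma_tI)\big]^{1/2}\Big).\tag{4}
$$

### 2.3 Stochastic Proximal Gradient Descent

SPGD maintains $\lambda_t=(m_t,C_t)$, where $C_t$ is the Cholesky factor, and its optimum is $\lambda_*=(m_*,C_*)$. Its gradient step produces the lower-triangular part of $B_t$. After the proximal step for the entropy (Domke, 2020),

$$
[C_{t+1}]_{ij}=\begin{cases}[B_t]_{ij}&i>j,\\[2pt] \tfrac12\Big([B_t]_{ii}+\sqrt{[B_t]_{ii}^2+4\gamma_t}\Big)&i=j,\\[2pt] 0&i<j.\end{cases}\tag{5}
$$

Kim et al. (2026) display the scale gradient $\nabla^2U(Z_t)C_t$ in transposed layout. The square under the root in (5), which the definition of the proximal operator requires, is missing from their display.

### 2.4 Stein's Identity

If $g:\mathbb R^d\to\mathbb R^d$ is Lipschitz and differentiable, integration by parts shows that $\mathbb E[g(\xi)\xi^\top]$ equals the expected Jacobian of $g$ (Stein, 1981). Hence, when $\nabla^2U$ is bounded and $X=m+C\xi$,

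$$
\mathbb E[\nabla U(X)\xi^\top]=\mathbb E[\nabla^2U(X)]\,C.\tag{6}
$$

## 3 Theoretical Analysis

### 3.1 Theoretical Setup

The assumption and the form of the step size schedule are those of Kim et al. (2026).

**Assumption 3.1.** $U$ is twice differentiable, and $\mu I\preceq\nabla^2U\preceq LI$ everywhere for some $0<\mu\le L<\infty$.

The schedule, which goes back to Gower et al. (2019) and Stich (2019), is

$$
\gamma_t=\gamma_0\quad(t<t_*),\qquad\gamma_t=\frac1\mu\,\frac{2(t+\tau)+1}{(t+\tau+1)^2}\quad(t\ge t_*).\tag{7}
$$

### 3.2 Main Results

**Theorem 3.2.** *Suppose Assumption 3.1 holds. From any non-degenerate Gaussian $q_0$, run either*

*(a) SPBWGD, with $\Delta^2=\mu\mathrm W_2(q_0,q_*)^2$, or*

*(b) SPGD, with $\Delta^2=\mu\|\lambda_0-\lambda_*\|^2$.*

*Let $\ell=\log_+(\kappa\Delta^2/d)$, and use (7) with $\gamma_0=1/(10L\kappa)$, $t_*=\lfloor10\kappa^2\ell\rfloor$ and $\tau=20\kappa^2$. Then, for every $\epsilon>0$,*

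$$
T\ge\frac{36\,d\kappa}{\epsilon}+\frac{20\sqrt d\,\kappa^{3/2}\,\ell}{\sqrt\epsilon}+10\kappa^2\log_+\frac{\Delta^2}{\epsilon}
\quad\Longrightarrow\quad\mu\,\mathbb E\,\mathrm W_2(q_T,q_*)^2\le\epsilon.
$$

*Proof.* See Appendix B.4. ∎

This gives both main theorems of Kim et al. (2026), with a schedule that depends on neither $\epsilon$ nor $T$. Appendix B.6 checks that (1) also suffices when its logarithms are negative.

Kim et al. require $\tau\ge0$, and Theorem 3.2 respects this. If the decay is instead restarted at $t_*$, as in Stich (2019) and Dalalyan and Karagulyan (2019), the middle term disappears.

**Corollary 3.3.** *With $\tau=20\kappa^2-t_*$ and all else unchanged, the conclusion holds for $T\ge40d\kappa/\epsilon+10\kappa^2\log_+(\Delta^2/\epsilon)$.*

*Proof.* See Appendix B.5. ∎

### 3.3 Proof Sketch

We first fix the factors. For SPGD, $C_t$ is the Cholesky factor. For SPBWGD we are free to choose, and we take the *transport factor* $C_t=S_tC_*$, where

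$$
S_t=\Sigma_*^{-1/2}\big(\Sigma_*^{1/2}\Sigma_t\Sigma_*^{1/2}\big)^{1/2}\Sigma_*^{-1/2}
$$

is the positive definite solution of $S_t\Sigma_*S_t=\Sigma_t$. In both cases we track

$$
r_t^2=\|m_t-m_*\|^2+\|C_t-C_*\|^2.
$$

It satisfies $\mathrm W_2(q_t,q_*)\le r_t$ and $\mu r_0^2=\Delta^2$ (Appendix A.3).

The gradient step is governed by one quantity. For square-integrable random vectors $X,Y$, define

$$
\mathrm M(X,Y)=\mathbb E\langle\nabla U(X)-\nabla U(Y),\,X-Y\rangle.
$$

Strong monotonicity and co-coercivity of $\nabla U$ (Appendix A.1) state that

$$
\mathbb E\|X-Y\|^2\le\mathrm M(X,Y)/\mu,\qquad\mathbb E\|\nabla U(X)-\nabla U(Y)\|^2\le L\,\mathrm M(X,Y).\tag{8}
$$

Assumption 3.1 is in force from here on. In the next two lemmas, $m\in\mathbb R^d$ and $C\in\mathbb R^{d\times d}$ are arbitrary, and

$$
X=m+C\xi,\qquad X_*=m_*+C_*\xi.
$$

The progress of a step is measured by $\mathrm M(X,X_*)$, and its noise by $\mathrm M(X,m)$. The two are linked by a kind of triangle inequality.

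**Lemma 3.4 (Noise).** $\ \sqrt{\mathrm M(X,m)}\le\sqrt d+\sqrt{\kappa\,\mathrm M(X,X_*)}$.

*Proof.* See Appendix B.1. ∎

For step sizes of order $1/(L\kappa)$, the progress therefore absorbs all of the noise except a term of order $dL$. We compare the random step with the exact gradient step from the optimum, which is

$$
B_*=C_*-\gamma C_*^{-\top}.
$$

**Lemma 3.5 (Gradient step).** *Let $0<\gamma\le1/(5L\kappa)$, $m'=m-\gamma\nabla U(X)$ and $B=(I-\gamma\nabla^2U(X))C$. Then*

$$
\mathbb E\big[\|m'-m_*\|^2+\|B-B_*\|^2\big]\le(1-\mu\gamma)\big(\|m-m_*\|^2+\|C-C_*\|^2\big)+4dL\gamma^2.
$$

*Proof.* See Appendix B.2. ∎

**Lemma 3.6 (Proximal step).** *Let $0<\gamma\le1/(3L)$ and $B\in\mathbb R^{d\times d}$. Let $C'$ be either the transport factor of the covariance that (4) produces from $BB^\top$, or the matrix that (5) produces from $B$. Then*

$$
\|C'-C_*\|\le\|B-B_*\|.
$$

*Proof.* See Appendix B.3. ∎

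Chaining the last two lemmas gives, for both algorithms and all $\gamma_t\le1/(5L\kappa)$,

$$
\mathbb E\,r_{t+1}^2\le(1-\mu\gamma_t)\,\mathbb E\,r_t^2+4dL\gamma_t^2.\tag{9}
$$

Unrolling (9) in the standard way proves the theorem.

## 4 Discussions

Several ingredients come from earlier work. Kim et al. (2026), following Gorbunov et al. (2020), compare each step with the step from the optimum. They also use co-coercivity to permit step sizes of order $1/(L\kappa)$. The reduction of the Hessian noise to $\mathbb E\langle\nabla U(X),X-m\rangle$ is from the proof of Lemma 5.6 of Diao et al. (2023). Domke (2020) used Bessel's inequality to prove smoothness of the energy. The description of Bures–Wasserstein geometry by factors is classical (Olkin and Pukelsheim, 1982; Bhatia et al., 2019), and Yi and Liu (2023) applied it to VI. Our contribution consists of Lemma 3.4, the scalar proof of Lemma 3.6 for SPBWGD, and the resulting common argument.

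Non-expansiveness of Wasserstein proximal maps is delicate in general (Carlen and Craig, 2013; Di Marino et al., 2026). It was recently proved for the entropy by Han and Zhu, and for functionals convex along generalized geodesics in arXiv:2612.21134, whose account of the former result we follow. The Gaussian argument of Kim et al. (2026) identifies the coupling inherited from the two inputs with a coupling through a standard Gaussian, and these can differ when the covariances do not commute. Lemma 3.6 uses none of these results. Its proof is short because one of the two points is the optimum, where $\Sigma_*^{-1}\preceq LI$.

We do not address whether the term $\kappa^2\log(1/\epsilon)$ is necessary for these algorithms. Park et al. (2026) give query lower bounds for Gaussian VI, and faster methods under further smoothness assumptions.

## A Auxiliary Results

The three facts in this appendix are standard. We prove them for completeness.

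### A.1 Monotonicity and Co-coercivity

We have $\nabla U(x)-\nabla U(y)=A(x-y)$, where $A$ is the average of $\nabla^2U$ over the segment from $y$ to $x$. Since $\mu I\preceq A\preceq LI$, we get $I\preceq A/\mu$ and $A^2\preceq LA$. Evaluating these quadratic forms at $x-y$ and taking expectations gives (8).

### A.2 Stationarity Condition

A minimizer exists because $U$ grows quadratically, so that (2) has compact sublevel sets in Cholesky coordinates. The pair $(m_*,C_*)$ then minimizes (2) over the open set of all $m$ and all invertible $C$. Since $\nabla U$ is Lipschitz, we may differentiate under the expectation, which gives

$$
\mathbb E\,\nabla U(X_*)=0,\qquad\mathbb E[\nabla U(X_*)\xi^\top]=C_*^{-\top}.\tag{10}
$$

By (6), it follows that $\Sigma_*^{-1}=\mathbb E\,\nabla^2U(X_*)\preceq LI$.

### A.3 Factors and the Wasserstein Distance

The coupling $(m_t+C_t\xi,\ m_*+C_*\xi)$ has cost $r_t^2$, so $\mathrm W_2(q_t,q_*)\le r_t$.

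For the transport factor, equality holds. Let $(Y,Y_*)$ be any coupling of $q_t$ and $q_*$, and let $u$ be a unit eigenvector of $S_t$ with eigenvalue $s$. The standard deviations of $u^\top Y$ and $u^\top Y_*$ are $s\|C_*^\top u\|$ and $\|C_*^\top u\|$. By Cauchy–Schwarz,

$$
\operatorname{Var}\big(u^\top(Y-Y_*)\big)\ge(s-1)^2\|C_*^\top u\|^2=\|(C_t-C_*)^\top u\|^2.
$$

Summing over an orthonormal eigenbasis and adding $\|m_t-m_*\|^2$ gives $\mathbb E\|Y-Y_*\|^2\ge r_t^2$. Thus $\mu r_0^2=\Delta^2$ for SPBWGD. For SPGD this is the definition of $\Delta^2$.

## B Deferred Proofs

### B.1 Noise (Proof of Lemma 3.4)

Write $N=\mathrm M(X,m)$ and $M=\mathrm M(X,X_*)$. By $\mathbb E\xi=0$ and (10),

$$
N=\mathbb E\langle\nabla U(X),C\xi\rangle,\qquad\mathrm M(X_*,m_*)=\mathbb E\langle\nabla U(X_*),C_*\xi\rangle=\operatorname{tr}(C_*^\top C_*^{-\top})=d.
$$

Subtracting, and using $\mathbb E\xi=0$ again,

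$$
N-d=\mathbb E\big\langle\nabla U(X)-\nabla U(m),\,(C-C_*)\xi\big\rangle+\mathbb E\big\langle\nabla U(X)-\nabla U(X_*),\,C_*\xi\big\rangle.
$$

Apply (8) to the pairs $(X,m)$, $(X,X_*)$ and $(X_*,m_*)$, and note that $\mathbb E\|(C-C_*)\xi\|^2\le\mathbb E\|X-X_*\|^2$. The four vectors on the right then have second moments at most $LN$, $M/\mu$, $LM$ and $d/\mu$, in that order. By Cauchy–Schwarz,

$$
N-d\le\sqrt{\kappa M}\,\big(\sqrt N+\sqrt d\big).
$$

Divide by $\sqrt N+\sqrt d$. ∎

### B.2 Gradient Step (Proof of Lemma 3.5)

Keep $N$ and $M$ as above. Put $H=\nabla^2U(X)$ and $r^2=\|m-m_*\|^2+\|C-C_*\|^2=\mathbb E\|X-X_*\|^2$. We split the second moment of $(m'-m_*,\,B-B_*)$ into its squared mean and its variance.

*Mean.* Let $Y=X-X_*-\gamma(\nabla U(X)-\nabla U(X_*))$. By (6) and (10), the mean is $(\mathbb EY,\ \mathbb E[Y\xi^\top])$. The random variables $1,\xi_1,\dots,\xi_d$ are orthonormal. Bessel's inequality, applied to each coordinate of $Y$, and then (8) give

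$$
\|\mathbb EY\|^2+\|\mathbb E[Y\xi^\top]\|^2\le\mathbb E\|Y\|^2\le r^2-2\gamma M+\gamma^2LM.
$$

*Variance.* A variance is at most the second moment about any fixed point. The variances of $\nabla U(X)$ and $HC$ are therefore bounded, respectively, by

$$
\mathbb E\|\nabla U(X)-\nabla U(m)\|^2\le LN,\qquad\mathbb E\|HC\|^2\le L\operatorname{tr}\big(C^\top\mathbb E[H]\,C\big)=LN.
$$

The first bound is (8). The second uses $H^2\preceq LH$ and then (6). The total variance of the step is thus at most $2\gamma^2LN$.

Lemma 3.4 gives $N\le2d+2\kappa M$. Since $\kappa\ge1$ and $5\gamma L\kappa\le1$, the two parts add up to at most

$$
r^2-2\gamma M+5\gamma^2L\kappa M+4dL\gamma^2\le r^2-\gamma M+4dL\gamma^2.
$$

Finally, $M\ge\mu r^2$ by (8). ∎

### B.3 Proximal Step (Proof of Lemma 3.6)

Both cases rest on the fact that $c=\frac12(b+\sqrt{b^2+4\gamma})$ is the positive solution of $c-\gamma/c=b$.

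**SPBWGD.** Let $\Sigma'$ be the output of (4). That formula replaces each eigenvalue $b^2$ of $BB^\top$, where $b\ge0$, by $c^2\ge\gamma$. Hence $\Sigma'\succeq\gamma I$, and

$$
BB^\top=\Sigma'-2\gamma I+\gamma^2\Sigma'^{-1},\qquad B_*B_*^\top=\Sigma_*-2\gamma I+\gamma^2\Sigma_*^{-1},\tag{11}
$$

where the second identity follows by expanding the definition of $B_*$.

Write $C'=SC_*$, with $S\succ0$ and $\Sigma'=S\Sigma_*S$. Let $u$ be a unit eigenvector of $S$ with eigenvalue $s$, and set

$$
\alpha=u^\top\Sigma_*u,\qquad\beta=u^\top\Sigma_*^{-1}u,\qquad y=B^\top u,\qquad z=B_*^\top u.
$$

Then $u^\top\Sigma'u=s^2\alpha$ and $u^\top\Sigma'^{-1}u=\beta/s^2$, so (11) gives

$$
\|y\|^2=s^2\alpha-2\gamma+\gamma^2\beta/s^2,\qquad\|z\|^2=\alpha-2\gamma+\gamma^2\beta.
$$

Subtracting $\|y-sz\|^2/s\ge0$ from $\|y-z\|^2$ cancels the unknown cross term, and leaves

$$
\|y-z\|^2\ge(s-1)\Big(\frac{\|y\|^2}{s}-\|z\|^2\Big)=(s-1)^2\Big(\alpha+\frac\gamma s\Big[2-\gamma\beta\big(1+s^{-1}+s^{-2}\big)\Big]\Big).
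$$

Now $\gamma\beta\le\gamma L\le\frac13$ by Appendix A.2, and $\gamma\beta/s^2\le1$ because $\Sigma'\succeq\gamma I$. Therefore

$$
\gamma\beta\big(1+s^{-1}+s^{-2}\big)\le\tfrac32\gamma\beta\big(1+s^{-2}\big)\le2,
$$

so the square bracket is non-negative. We conclude that

$$
\|(B-B_*)^\top u\|^2\ge(s-1)^2\alpha=\|(C'-C_*)^\top u\|^2.
$$

Sum over an orthonormal eigenbasis of $S$.

**SPGD.** We compare entries. Above the diagonal, $C'-C_*$ vanishes. Below the diagonal it equals $B-B_*$, because $C_*^{-\top}$ is upper triangular. On the diagonal, with $c=C'_{ii}>0$ and $c_*=[C_*]_{ii}>0$,

$$
[B-B_*]_{ii}=\Big(c-\frac\gamma c\Big)-\Big(c_*-\frac\gamma{c_*}\Big)=(c-c_*)\Big(1+\frac\gamma{cc_*}\Big),
$$

whose absolute value is at least $|c-c_*|$. ∎

### B.4 Iteration Complexity (Proof of Theorem 3.2)

Given the past, $C_t^{-1}(Z_t-m_t)$ is standard Gaussian. So Lemma 3.5 applies conditionally to the step (3), and together with Lemma 3.6 it yields (9).

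The rest is the two-stage calculation of Gower et al. (2019), with essentially the switching time of Kim et al. (2025, 2026). Put $n=10\kappa^2$, $\eta_t=\mu\gamma_t$ and $v_t=\mu\,\mathbb E\,r_t^2$. In the first stage $\eta_t=1/n$, and in the second $\eta_t\le2/(t+\tau)\le1/n$. Thus $\gamma_t\le1/(10L\kappa)$ throughout, and (9) becomes

$$
v_{t+1}\le(1-\eta_t)v_t+4d\kappa\,\eta_t^2,\qquad v_0=\Delta^2.\tag{12}
$$

By Appendix A.3, it suffices to show $v_T\le\epsilon$. Summing a geometric series in the first stage gives

$$
v_t\le e^{-t/n}\Delta^2+\frac{2d}{5\kappa}\qquad(t\le t_*).\tag{13}
$$

*Case $T\le t_*$.* Here $0<T\le n\ell$, so $\ell>0$. With $x=d/(\kappa\epsilon)$, the hypothesis on $T$ gives $T/n\ge x+\log(\Delta^2/\epsilon)$. Hence

$$
x\epsilon=e^{-\ell}\Delta^2\le e^{-T/n}\Delta^2\le\epsilon e^{-x}.
$$

In particular $x\le1$, so $e^{-x}\le1-x/2$. Then (13) gives $v_T\le\epsilon(e^{-x}+2x/5)\le\epsilon$.

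*Case $T>t_*$.* Since $t_*\ge n\ell-1$ and $e^{-\ell}\Delta^2\le d/\kappa$, (13) gives $v_{t_*}\le(e^{1/10}+\frac25)d/\kappa\le2d/\kappa$. For $t\ge t_*$ and $k=t+\tau$, we have $1-\eta_t=k^2/(k+1)^2$ and $\eta_t\le2/(k+1)$. So (12) implies $(k+1)^2v_{t+1}\le k^2v_t+16d\kappa$, which telescopes to

$$
v_T\le\frac{(t_*+\tau)^2\,(2d/\kappa)+16d\kappa\,(T-t_*)}{(T+\tau)^2}.\tag{14}
$$

As $\tau=2n$, we have $(t_*+\tau)^2\le2n^2\ell^2+8n^2$ and $(T+\tau)^2\ge\max\{T^2,8nT\}$. Therefore

$$
\frac{v_T}{\epsilon}\le\frac{36\,d\kappa}{\epsilon T}+\bigg(\frac{20\sqrt d\,\kappa^{3/2}\ell}{\sqrt\epsilon\,T}\bigg)^2.
$$

By hypothesis the two fractions on the right sum to at most one, so $v_T\le\epsilon$. ∎

### B.5 Restarted Schedule (Proof of Corollary 3.3)

We still have $t+\tau\ge2n$ for $t\ge t_*$, so (12)–(14) and the case $T\le t_*$ are unchanged. For $T>t_*$, substituting $t_*+\tau=2n$ in (14) gives

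$$
v_T\le\frac{40d\kappa}{T+\tau}\le\frac{2d}{\kappa}.
$$

This settles the case $\epsilon\ge2d/\kappa$. Otherwise $t_*\le n\ell\le n\log_+(\Delta^2/\epsilon)+n$. Then $T+\tau\ge40d\kappa/\epsilon$, and again $v_T\le\epsilon$. ∎

### B.6 Negative Logarithms in (1)

The statements of Kim et al. (2026) allow $t_*$ and $\tau$ to depend on $\epsilon$. With that freedom, (1) suffices exactly as written.

Suppose $\Delta^2\le\epsilon$. Take $t_*=0$ and $\tau=\max\{20\kappa^2,8d\kappa/\epsilon\}$. Then (12) gives $v_{t+1}\le(1-\eta_t)v_t+\eta_t\epsilon$, so $v_t\le\epsilon$ for every $t$.

Suppose $\Delta^2>\epsilon$. If $\kappa\Delta^2\ge1$, then $\ell\le\log(\kappa\Delta^2)$ and Theorem 3.2 applies directly. Otherwise $\ell=0$, and

$$
\log(\kappa\Delta^2)\ge\log(\kappa\epsilon)\ge-\frac{2}{e\sqrt{\kappa\epsilon}}.
$$

The middle term of (1) thus cancels at most a fraction $2/e$ of the first. So (1), with implied constant $140$, implies the hypothesis of Theorem 3.2. ∎
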